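# Linear Functional Estimation under Multiplicative Censoring with Arbitrary Censoring Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ copies of $Y=X\varepsilon$ and $M$ copies of the censoring factor $\varepsilon\in(0,1]$, whose distribution is unknown. The available rates for linear functionals of the density of $X$ presuppose a lower envelope for the Mellin transform of $\varepsilon$. We drop this assumption and determine the minimax rate over all censoring distributions with mean bounded from below. Let $n=N\wedge M$, and let $\beta$ be the smoothness of the signal minus the order of the functional. For $\beta\le1$ the rate is $(\ln n)^{1-2\beta}$. For $\beta>1$ it is $(\ln n)^{-\beta}(\ln\ln n)^{1-\beta}$ at every development point $c\ne1$, and slower still at $c=1$. The elbow is caused by distributions whose Mellin transform has a narrow, deep gap. An explicit estimator attains these rates without knowing the smoothness, whereas the thresholded spectral cut-off estimator can miss them.

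## 1 Introduction

Let $X$ be a positive random variable with density $f$, of which only an independent random fraction $\varepsilon\in(0,1]$ is recorded:
$$Y=X\varepsilon .$$
For uniform $\varepsilon$ this is the multiplicative censoring model of Vardi (1989). We suppose that the distribution of $\varepsilon$ is accessible only through an additional sample. The target is a linear functional $\lambda(f)$, such as the density or the survival function at a point.

Johannes and Siebel (2026) treat this problem, for general positive errors, by a thresholded spectral cut-off estimator. Their rates require the unknown Mellin transform of $\varepsilon$ to stay above an ordinary smooth or super smooth envelope. We ask what can be guaranteed without an envelope. *Which censoring distribution is the worst one, and how bad is it?*

There is a natural guess. If the Mellin transform of a censoring distribution has monotone modulus, it decays at most exponentially, and this leads to the rate $(\ln n)^{1-2\beta}$. We show that the guess is correct only for $\beta\le1$. It fails, for instance, for the survival function. The reason is that the transform can drop below the noise level on a short interval at a much lower frequency than $\ln n$.

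**Related Work and Contribution.** Local estimation with a known multiplicative error is studied by Belomestny and Goldenshluger (2020) and Brenner Miguel et al. (2023). Estimated error distributions are treated by Neumann (1997) and Comte and Lacour (2010) in the additive model, and by Brenner Miguel et al. (2024) in the multiplicative one. The rates in these works rest on envelopes.

Devroye (1989) proves consistency, without rates, when the error transform is nonzero almost everywhere. Hall and Meister (2007) and Belomestny and Goldenshluger (2021) obtain rates for prescribed patterns of zeros. Closest to our question are Trong et al. (2014). They estimate the measure of the low level sets of the error transform and derive logarithmic bounds for the integrated risk over classes of light-tailed additive errors. We are not aware of matching bounds over all censoring distributions, even when the distribution is known.

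Several of our tools are borrowed. The estimator uses the Carleman–Goluzin–Krylov continuation formula (see Aizenberg, 1993). Analytic continuation was used in deconvolution by Meister (2007), and its instability in a strip is quantified by Trefethen (2020). The lower bound uses divided differences at the squares, as in Borwein et al. (1999) and Špalek (2008), and the filter of Butterworth (1930). As in Neumann (1997), signal and error are perturbed together so that the distribution of $Y$ is unchanged. The main new step is to place gaps in the transform of a *probability* distribution as early as Jensen's inequality permits, up to a constant, and to hide admissible signals in them.

**Outline.** Section 2 introduces the setting and states the main theorem. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats monotone transforms, fixed censoring distributions and the spectral cut-off estimator. Two technical proofs are given in the appendix.

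## 2 Model Assumptions and Theoretical Background

### 2.1 The Multiplicative Censoring Model

We observe independent i.i.d. samples $Y_1,\dots,Y_N$ and $\varepsilon_1,\dots,\varepsilon_M$, and write
$$n:=N\wedge M,\qquad L:=\ln n .$$
For $\mu\in(0,1)$, let $\mathcal C(\mu)$ be the set of all distributions on $(0,1]$ with mean at least $\mu$.

Throughout, $n$ is sufficiently large. The constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the functional and the parameters of the classes. The Lebesgue measure of a set $I$ is $|I|$.

### 2.2 The (empirical) Mellin Transform

For a positive random variable $Z$ put $\mathrm M_Z(z):=\mathbb E[Z^z]$, so that $\mathrm M_Y=\mathrm M_X\mathrm M_\varepsilon$. The empirical versions are $\widehat{\mathrm M}_Y$ and $\widehat{\mathrm M}_\varepsilon$. Given a development point $c\in\mathbb R$, set $a:=c-1$. Then $t\mapsto\mathrm M_X(a+it)$ is the transform used by Johannes and Siebel (2026), up to a factor $2\pi$ in the frequency.

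**Lemma 2.1 (Preliminary Inequality).** *If $Z$ takes values in $(0,1]$, then*
$$\int_{\mathbb R}\ln\frac1{|\mathrm M_Z(it)|}\,\frac{dt}{\pi(1+t^2)}\le\ln\frac1{\mathbb E Z}.$$

*Proof.* The function $\mathrm M_Z$ is continuous and bounded by one on $\operatorname{Re}z\ge0$, and analytic in the interior. The claim is Jensen's inequality for such functions at $z=1$ (Garnett, 2007, Section II.4). ∎

We also use the following consequence of Cauchy's theorem and Fourier inversion. Let $F$ be analytic and $O(|z|^{-2})$ on a closed vertical strip, with $F(\bar z)=\overline{F(z)}$. Then
$$F^\vee(y):=\frac1{2\pi}\int F(\sigma+it)e^{-(\sigma+it)y}\,dt$$
is real and does not depend on the line $\operatorname{Re}z=\sigma$ in the strip. It satisfies $\int e^{zy}F^\vee(y)\,dy=F(z)$ in the open strip, and
$$|F^\vee(y)|\le e^{-\sigma y}\int|F(\sigma+it)|\,dt.\tag{1}$$

### 2.3 Linear Functionals and Smoothness Classes

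We estimate
$$\lambda(f):=\int\Lambda(-t)\,\mathrm M_X(a+it)\,dt .$$

**Assumption 2.2 (Representant and Smoothness).** The function $\Lambda$ is continuous and $\Lambda(-t)=\overline{\Lambda(t)}$. There are $x_o>0$, $p\ge-1$ and $\kappa\in\mathbb C\setminus\{0\}$ such that
$$t^{-p}x_o^{it}\Lambda(-t)\to\kappa\qquad(t\to+\infty).$$
The smoothness $s$ satisfies $s>1/2$ and $\beta:=s-p>1/2$.

**Example 2.3 (The Choice of $\Lambda$).** Write $z=a+it$.

- For $f(x_o)$, take $2\pi\Lambda(-t)=x_o^{-1-z}$, with $p=0$.
- For $f^{(k)}(x_o)$, take $2\pi\Lambda(-t)=(-1)^k(z+1)\cdots(z+k)x_o^{-1-k-z}$, with $p=k$.
- For the survival function ($c>1$) and the distribution function ($c<1$), take $2\pi\Lambda(-t)=\pm x_o^{-z}/z$, with $p=-1$.

**Definition 2.4 (Signal Class).** Put $\|F\|_s^2:=\int(1+t^2)^s|F(a+it)|^2dt$. Fix $r>0$, $A\ge1$, and $u$ with $u/a>1$, or $u=0$ if $a=0$. Let $\mathcal F$ be the set of densities with
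$$\|\mathrm M_X\|_s\le r\qquad\text{and}\qquad\mathbb E[X^u]\le A .$$

The exponent $u=2(c-1)$ is the one in the basic moment condition of Johannes and Siebel (2026). Define $\psi_n:=L^{-\beta}\ell_n^{1-\beta}$, with $\ell_n$ as in Table 1.

| Regime | Gap width $\ell_n$ | Gap position $\sqrt{L\ell_n}$ | Rate $\psi_n$ |
|---|---|---|---|
| $\beta\le1$ | $L$ | $L$ | $(\ln n)^{1-2\beta}$ |
| $\beta>1$, $c\ne1$ | $\ln L$ | $\sqrt{L\ln L}$ | $(\ln n)^{-\beta}(\ln\ln n)^{1-\beta}$ |
| $\beta>1$, $c=1$ | $L^{-s/(s+1)}$ | $L^{1/(2s+2)}$ | $(\ln n)^{-(s+\beta)/(s+1)}$ |

**Table 1.** Orders of the least favourable gap and of the minimax risk.

**Theorem 2.5 (Minimax Rate – Arbitrary Censoring).** *Under Assumption 2.2, whatever the relative size of $N$ and $M$,*
$$\mathcal R_{N,M}:=\inf_{\tilde\lambda}\ \sup_{f\in\mathcal F,\ \mathbb P^\varepsilon\in\mathcal C(\mu)}\mathbb E|\tilde\lambda-\lambda(f)|^2\asymp\psi_n .$$
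*The rate is attained by the estimator (2) below, which does not depend on $s,r,A,\mu$. Moreover, for each large $N$ there is a distribution in $\mathcal C(\mu)$ for which the minimax risk over $\mathcal F$ is $\gtrsim\psi_N$ even if that distribution is known.*

**Illustration 2.6 (Rates of Convergence).** For the survival function the rate is $(\ln n)^{-s-1}(\ln\ln n)^{-s}$. After taking logarithms, the case $c=1$ is additive deconvolution of a Sobolev density with an arbitrary one-sided error. There the pointwise rate is $(\ln n)^{-2s/(s+1)}$ for $s\ge1$, which is slower than $(\ln n)^{-2}$ for every $s$.

## 3 Linear Functional Estimation – Upper Bound

### 3.1 Oracle-type Inequality

We divide the empirical transforms on the imaginary axis, omitting the empirical gaps. Put
$$\widehat{\mathcal E}:=\{t\in\mathbb R:|\widehat{\mathrm M}_\varepsilon(it)|<n^{-1/4}\},\qquad\widehat{\mathcal G}:=[-2L,2L]\setminus\widehat{\mathcal E}.$$
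The estimator is
$$\widehat\lambda:=\int_{\widehat{\mathcal T}}\Lambda(-\tau)\,\widetilde{\mathrm M}_X(\tau)\,d\tau,\tag{2}$$
where $\widetilde{\mathrm M}_X$ and $\widehat{\mathcal T}$ are defined as follows.

*Case $a=0$.* Set $\widetilde{\mathrm M}_X(\tau):=\widehat{\mathrm M}_Y(i\tau)/\widehat{\mathrm M}_\varepsilon(i\tau)$ and $\widehat{\mathcal T}:=[-L,L]\setminus\widehat{\mathcal E}$.

*Case $a>0$.* We continue the quotient into the strip $0<\operatorname{Re}z<u$, whose Poisson kernel is
$$P_\sigma(t):=\operatorname{Re}\frac1{2u}\cot\frac{\pi(\sigma+it)}{2u}=\frac{\sin(\pi\sigma/u)}{2u\,(\cosh(\pi t/u)-\cos(\pi\sigma/u))}.$$
Every bounded analytic function $F$ on the strip is the Poisson integral of its boundary values (Widder, 1961):
$$F(a+i\tau)=\int F(it)P_a(\tau-t)\,dt+\int F(u+it)P_{u-a}(\tau-t)\,dt.\tag{3}$$
The two kernels together have mass one. Define
$$q(z):=\exp\Big(\frac L{8u}\int_{\widehat{\mathcal G}}\cot\frac{\pi(z-it)}{2u}\,dt\Big),\qquad\widehat\omega(\tau):=\int_{\widehat{\mathcal G}}P_a(\tau-t)\,dt .$$
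The function $q$ is bounded and analytic, and $|q(a+i\tau)|=n^{\widehat\omega(\tau)/4}$. Almost everywhere, its boundary values have modulus $n^{1/4}$ on $i\widehat{\mathcal G}$ and modulus one elsewhere. Set
$$\widetilde{\mathrm M}_X(\tau):=\int_{\widehat{\mathcal G}}\frac{\widehat{\mathrm M}_Y(it)}{\widehat{\mathrm M}_\varepsilon(it)}\,\frac{q(it)}{q(a+i\tau)}\,P_a(\tau-t)\,dt,\qquad\widehat{\mathcal T}:=\{|\tau|\le L:\ L\widehat\omega(\tau)\ge4(\ln L)^2\}.$$

*Case $a<0$.* Apply the previous case to the reciprocals of all variables. This changes the signs of $a$ and $u$, reflects $\Lambda$, and leaves $\widehat{\mathcal E}$ unchanged.

**Proposition 3.1 (Oracle-type Inequality).** *Put $\widehat b:=\int_{\mathbb R\setminus\widehat{\mathcal T}}|\Lambda(t)\mathrm M_X(a+it)|\,dt$. For every $f\in\mathcal F$ and every error distribution on $(0,\infty)$,*
$$\big(\mathbb E|\widehat\lambda-\lambda(f)|^2\big)^{1/2}\le\big(\mathbb E\,\widehat b^2\big)^{1/2}+(A+2)\,e^{-(\ln L)^2}\int_{-L}^L|\Lambda(t)|\,dt .$$

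*Proof.* Let $Z(t):=\sqrt n\,|\widehat{\mathrm M}_Y-\mathrm M_X\widehat{\mathrm M}_\varepsilon|(it)$. The expression inside the modulus is centred, with variance at most $1/N+1/M$. Hence $\mathbb EZ(t)^2\le2$.

If $a=0$, then on $\widehat{\mathcal T}$
$$|\widetilde{\mathrm M}_X(\tau)-\mathrm M_X(i\tau)|\le n^{-1/4}Z(\tau)\le e^{-(\ln L)^2}Z(\tau).$$
If $a>0$, apply (3) to $F=\mathrm M_Xq$. Since $|\mathrm M_X|\le A$ on the strip and $|q/\widehat{\mathrm M}_\varepsilon|\le\sqrt n$ on $i\widehat{\mathcal G}$,
$$|\widetilde{\mathrm M}_X(\tau)-\mathrm M_X(a+i\tau)|\le n^{-\widehat\omega(\tau)/4}\Big(A+\int Z(t)P_a(\tau-t)\,dt\Big).$$
On $\widehat{\mathcal T}$ the first factor is at most $e^{-(\ln L)^2}$. In both cases Minkowski's inequality gives the claim. ∎

The last term in Proposition 3.1 is smaller than every power of $L$. It remains to bound $\widehat b$, for which the Cauchy–Schwarz inequality gives
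$$\widehat b^2\lesssim\int_{\mathbb R\setminus\widehat{\mathcal T}}(1+t^2)^{-\beta}dt\lesssim1.\tag{4}$$

### 3.2 Maximal Inequality

*Proof of the upper bound in Theorem 2.5.* Write $U:=[-L,L]\setminus\widehat{\mathcal T}$. The frequencies $|t|>L$ contribute $O(L^{1-2\beta})=O(\psi_n)$ to $\widehat b^2$, so only $U$ matters.

**Step I: the gaps are sparse.** By Hoeffding's inequality, the event $\widehat{\mathrm M}_\varepsilon(1)\ge\mu/2$ fails with probability at most $e^{-M\mu^2/2}$. In view of (4), we may work on this event. Lemma 2.1, applied to the empirical distribution, then gives
$$\int_{\widehat{\mathcal E}}\frac{dt}{1+t^2}\le\frac{4\pi\ln(2/\mu)}L.\tag{5}$$

**Step II: $c\ne1$.** Put $\ell_0:=|u|\ln L/(2\pi)$ and $I_\tau:=[\tau-\ell_0,\tau+\ell_0]$. The kernel in $\widehat\omega(\tau)$ is $\gtrsim L^{-1/2}$ on $I_\tau$. For $\tau\in U$ we therefore have $|\widehat{\mathcal G}\cap I_\tau|\lesssim L^{-1/2}(\ln L)^2$. As $I_\tau\subset[-2L,2L]$, it follows that
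$$|\widehat{\mathcal E}\cap I_\tau|\ge\ell_0\qquad(\tau\in U).\tag{6}$$
Together with (5) this gives $1+(|\tau|+\ell_0)^2\gtrsim L\ell_0$, so $|\tau|\gtrsim\sqrt{L\ln L}$ on $U$. In particular $1+t^2\le4\tau^2$ for $t\in I_\tau$. By (6), Fubini's theorem and (5),
$$\int_U\frac{d\tau}{\tau^2}\le\frac4{\ell_0}\int_U\int_{\widehat{\mathcal E}\cap I_\tau}\frac{dt}{1+t^2}\,d\tau\le8\int_{\widehat{\mathcal E}}\frac{dt}{1+t^2}\lesssim\frac1L .$$
Hence $\int_U|\tau|^{-2\beta}d\tau\lesssim L^{-1}\sup_U|\tau|^{2-2\beta}\lesssim\psi_n$.

**Step III: $c=1$.** Now $U\subset\widehat{\mathcal E}$. For $\beta\le1$, (4) and (5) give $\widehat b^2\lesssim L^{1-2\beta}$.

For $\beta>1$, split $U$ at $|t|=T:=L^{1/(2s+2)}$. Use $|\mathrm M_X(it)|\le1$ below $T$ and the Cauchy–Schwarz inequality above $T$. By (5),
$$\widehat b^2\lesssim(T^{p+2}/L)^2+T^{2-2\beta}/L+L^{1-2\beta}\lesssim L^{-(s+\beta)/(s+1)}.\qquad∎$$

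## 4 Linear Functional Estimation – Lower Bound

### 4.1 Censoring Distributions with a Spectral Gap

By Lemma 2.1, a gap of width $\ell$ and depth $e^{-L}$ cannot occur before frequencies of order $\sqrt{L\ell}$. We show that it can occur there. The building block is proved in the appendix.

**Lemma 4.1 (A Zero of High Order).** *There is a universal constant $C_0\ge1$ with the following property. Let $d\ge2$ be an integer, $t_*>0$ and $0\le\sigma_*\le t_*/(4\pi d)$. Then there is a random variable $\xi$ with values in $[0,\pi d^2/t_*]$ such that*
$$\mathbb P(\xi=0)\ge1/C_0,\qquad\mathbb E\xi\le C_0/t_*,\qquad\mathbb E\exp\big(t_*\xi/(4\pi d)\big)\le C_0,$$
*and $z\mapsto\mathbb Ee^{-z\xi}$ vanishes to order at least $d$ at $\sigma_*+it_*$.*

**Notation 4.2 (Parameters).** Fix $B\ge|u|+2$ with $(1-1/B)^2>\mu$. Then fix $\Theta\ge2$ so large that
$$C_0^4\,0.96^\Theta\le e^{-3},\qquad(1-1/B)^2e^{-C_0/\Theta}>\mu,\qquad\sup_{|x-1|\le1/(8\Theta)}|x^{p+1}-1|\le\tfrac1{25}.\tag{7}$$
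Let $\ell\le L$ satisfy $L\ell\to\infty$, and let $1\le j\le\sqrt{L\ell}/2$ be an integer. Put
$$d:=\lceil\Theta\sqrt{L/\ell}\,\rceil,\quad t_0:=16d\ell,\quad m:=d\Big\lceil\frac{\Theta L}{jd}\Big\rceil,\quad K:=jm,\quad\zeta=\zeta(z):=\frac{z-it_0}{i\ell}.$$
Then $t_0\asymp\sqrt{L\ell}$ and $t_0\ge16\Theta\ell$. Since $jd\le\Theta L$, also $\Theta L\le K\le2\Theta L$.

**Proposition 4.3 (Spectral Gap).** *Let $z_1,\dots,z_j$ be distinct points with $\operatorname{Re}z_l\ge0$ and $|z_l-it_0|\le\ell$. There is a random variable $\xi$ such that $V(z):=\mathbb Ee^{-z\xi}$ and $\pi_0:=\mathbb P(\xi=0)$ satisfy the following.*

1. *We have $0\le\xi\le\Theta L/\ell$, $\mathbb E\xi\le C_0/\Theta$ and $\pi_0>0$.*
2. *The function $V$ vanishes to order at least $m$ at each $z_l$ and each $\bar z_l$.*
3. *On $\operatorname{Re}z\ge-\ell/2$ we have $|V(z)|\le2^K\pi_0n^{-3}$. If in addition $|\zeta|\le2$, then $|V(z)|\le\pi_0n^{-3}$.*

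*Proof.* Since $\operatorname{Im}z_l\ge15d\ell$, we have $\operatorname{Re}z_l\le\ell\le\operatorname{Im}z_l/(4\pi d)$. So Lemma 4.1 applies at each $z_l$. Let $\xi$ be the sum of $m/d$ copies of each of the $j$ resulting variables, all independent. There are $K/d\le2L$ summands.

Claim 2 is immediate. Claim 1 follows from $\xi\le\pi K/(15\ell)$, $\mathbb E\xi\le C_0K/(15d^2\ell)$ and $\pi_0\ge C_0^{-2L}$.

On $\operatorname{Re}z\ge-\ell$ we have $|V|\le\mathbb Ee^{\ell\xi}\le C_0^{2L}$. Dividing out the zeros by Blaschke factors of this half-plane gives
$$|V(z)|\le C_0^{2L}\prod_{l=1}^j|b_l(z)|^m,\qquad b_l(z):=\frac{z-z_l}{z+\bar z_l+2\ell}.$$
If $\operatorname{Re}z\ge-\ell/2$ and $|z-it_0|\le2\ell$, then
$$1-|b_l(z)|^2=\frac{4(\operatorname{Re}z+\ell)(\operatorname{Re}z_l+\ell)}{|z+\bar z_l+2\ell|^2}\ge\frac{2\ell^2}{25\ell^2},$$
so $|b_l(z)|\le0.96$. By (7), $C_0^{2L}\,0.96^K\le\pi_0n^{-3}$. Both bounds in claim 3 follow. ∎

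### 4.2 Two Hypotheses

From now on a signal is described by the density $g$ of $\ln(X/x_o)$, and an error by the density $w$ of $\ln\varepsilon$.

**Lemma 4.4 (Key Argument).** *Let $g_\pm$ describe signals in $\mathcal F$ whose values of $\lambda$ differ by $2\Delta$. Let $w_\pm$ describe distributions in $\mathcal C(\mu)$ such that*
$$g_+*w_-=g_-*w_+,\qquad\|w_+-w_-\|_{L^1}\le2n^{-2}.$$
*Then $\mathcal R_{N,M}\ge(1-1/n)\Delta^2$. If $n=N$, the bound also holds when the error is known to be $w_+$.*

*Proof.* If $n=M$, compare $(g_+,w_-)$ with $(g_-,w_+)$; the distribution of $Y$ is the same under both. If $n=N$, compare $(g_+,w_+)$ with $(g_-,w_+)$, and note that $(g_+-g_-)*w_+=g_+*(w_+-w_-)$.

In either case the two distributions of the data are at total variation distance at most $1/n$. The two squared errors of any estimator sum to at least $2\Delta^2$. Integrating against the minimum of the two distributions proves the claim. ∎

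The signals will differ by a perturbation that lives in the gap. Given a function $G$ and a small constant $\gamma_0\in(0,1]$, put
$$\gamma:=\gamma_0t_0^{-s}\ell^{-1/2},\qquad H_+(z):=\gamma\,\frac{\bar\kappa}{|\kappa|}\,\frac z{it_0}\,G(z),\qquad H(z):=H_+(z)+\overline{H_+(\bar z)},\tag{8}$$
$$\Delta:=\int\Lambda(-t)\,x_o^{a+it}H(a+it)\,dt .$$
Note that $H(0)=0$. Call $G$ a *filter* on a vertical line if, on that line, $|G|\le2$ where $|\zeta|\le2$ and $|G|\le K|\zeta|^{-2K}$ elsewhere. The next lemma is also proved in the appendix.

**Lemma 4.5 (Size of the Perturbation).**

1. *Let $G$ be a filter on a fixed line $\operatorname{Re}z=\sigma$ with $|\sigma|\le\ell/2$. Let $V$ be as in Proposition 4.3, and let $D$ be a fixed real polynomial. Then*
$$\int|H(\sigma+it)|\,dt\lesssim\gamma\ell,\qquad\int|VDH|(\sigma+it)\,dt\le\pi_0n^{-3+o(1)}.$$
2. *Let $G$ be a filter on $\operatorname{Re}z=a$ with $\operatorname{Re}\int G(a+it)\,dt\ge(1-o(1))\ell$. Then*
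$$\|H\|_s\lesssim\gamma_0,\qquad\Delta^2\gtrsim\gamma_0^2L^{-\beta}\ell^{1-\beta}.$$

To finish the proof of Theorem 2.5, it suffices to verify the hypotheses of Lemma 4.4 with this $\Delta$ and with $\ell\asymp\ell_n$. In both cases below we use the density
$$w_0(y):=(B-1)e^{(B-1)y}\,\mathbf 1_{y\le0},$$
which satisfies $\int e^yw_0(y)\,dy=1-1/B$.

### 4.3 The Case $c\ne1$

Put $j:=\lceil\ln L\rceil$. Take $\ell:=4Bj$ if $\beta>1$, and $\ell:=L$ otherwise.

**Step I: the filter.** Let
$$G(z):=(1+\zeta^{2j})^{-m}.$$
On the strip $|\operatorname{Re}z|\le B$ we have $|\operatorname{Im}\zeta|\le1/(4j)$. If $|\zeta|\ge1/2$, the angle between $\zeta$ and the real axis is then at most $\pi/(4j)$, so $\operatorname{Re}\zeta^{2j}\ge0$. If $|\zeta|\le1/2$, then $m|\zeta|^{2j}\le2\Theta L\,4^{-j}\to0$, so $G=1+o(1)$. Consequently
$$|G|\le2\min(1,|\zeta|^{-2K})\qquad\text{for }|\operatorname{Re}z|\le B .$$
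Thus $G$ has no pole in this strip and is a filter on each of its lines. It is positive on the imaginary axis, so Cauchy's theorem gives
$$\int G(a+it)\,dt=\int G(it)\,dt\ge(1-o(1))\ell .$$

To the right of the strip, $G$ has exactly $j$ poles $z_1,\dots,z_j$. They have order $m$ and lie on the circle $|z-it_0|=\ell$. Apply Proposition 4.3 to these points.

**Step II: the signals.** Let $\varsigma:=\operatorname{sign}a$. For $\rho\in(0,1)$ put
$$D(z):=(1-\varsigma z/B)(1+\varsigma z/\rho)^{\lceil s\rceil}.$$
Then $1/D(z)=\int e^{zy}g_0(y)\,dy$, where $g_0$ is the density of $\varsigma(E/B-\Gamma/\rho)$. Here $E$ is standard exponential, and $\Gamma$ is an independent gamma variable of shape $\lceil s\rceil$.

We have $|1/D(a+it)|\le C\rho^{\lceil s\rceil}(1+|t|)^{-\lceil s\rceil-1}$, and $D(u)\to\infty$ as $\rho\to0$. So we can fix $\rho$ with
$$x_o^a\|1/D\|_s\le r/2,\qquad2x_o^u/D(u)\le A .$$
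The density $g_0$ is the convolution of a fixed distribution with a two-sided exponential density of rates $B$ and $\rho$. Hence $g_0(y)\gtrsim e^{-B|y|}$.

By (1) with $\sigma=\pm B$ and Lemma 4.5, $|H^\vee(y)|\lesssim\gamma\ell\,e^{-B|y|}$. Moreover $\gamma\ell\le t_0^{1/2-s}\to0$. Therefore $|H^\vee|\le g_0$, and
$$g_\pm:=g_0\pm H^\vee$$
are probability densities. The corresponding signals have Mellin transforms $x_o^z(1/D\pm H)$. They belong to $\mathcal F$ if $\gamma_0$ is small, and their values of $\lambda$ differ by $2\Delta$.

**Step III: the errors.** The zeros of $V$ cancel the poles of $H$ in the right half-plane. Hence $F:=VDH$ is analytic on the whole half-plane $\operatorname{Re}z\ge-B$, and for fixed $n$ it is $O(|z|^{-2})$ there. Letting $\sigma\to\infty$ in (1) shows that $F^\vee=0$ on $(0,\infty)$. This is what keeps the perturbed errors in $(0,1]$.

Taking $\sigma=-B$ in (1) and using Lemma 4.5, we get $|F^\vee(y)|\le\pi_0n^{-2}e^{By}$ for $y\le0$. So for $y\le0$,
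$$|w_0*F^\vee|(y)\le\pi_0n^{-2}\,w_0(y)\int_y^0e^x\,dx\le\pi_0n^{-2}w_0(y).$$
The density $w:=w_0*\mathbb P^{-\xi}$ satisfies $w\ge\pi_0w_0$. Since $F(0)=0$, the functions
$$w_\pm:=w\pm w_0*F^\vee$$
are probability densities on $(-\infty,0]$ with $|w_\pm-w|\le n^{-2}w$. By Jensen's inequality and (7), the corresponding errors have mean at least
$$(1-n^{-2})(1-1/B)e^{-C_0/\Theta}\ge\mu .$$

Finally, on the imaginary axis the transforms of $g_\pm$ and $w_\pm$ are those of $g_0$ and $w$ multiplied by $1\pm DH$. Hence $g_+*w_-=g_-*w_+$, and Lemma 4.4 applies. ∎

### 4.4 The Case $c=1$

Take $\ell:=\ell_n$, and apply Proposition 4.3 with $j=1$ and $z_1=it_0$. Put $\ell':=\ell\wedge1$. Since $t_0\ge\sqrt{L\ell}$, both possible values of $\ell_n$ satisfy $\gamma\ell\le\gamma_0\ell'$.

**Step I: the filter.** Let $\varphi_1(x):=(1-|x|)_+$, and let $\varphi_2$ be the probability density proportional to $(\sin(2x)/(2x))^{2K}$. Its normalising factor is $O(\sqrt K)$, hence at most $K$.

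The density $\varphi:=\varphi_1*\varphi_2$ is bounded by one. For $|x|\ge2$ it satisfies
$$\varphi(x)\le K(2|x|-2)^{-2K}\le K|x|^{-2K}.$$
So $G(it):=\varphi((t-t_0)/\ell)$ is a filter on the imaginary axis, with integral $\ell$.

The Fourier transform of $\varphi_1$ and its derivative are $O((1+y^2)^{-1})$. The Fourier transform of $\varphi_2$ and its derivative are bounded uniformly in $K$, and they vanish outside $[-4K,4K]$. Consequently the real function $h(y):=(2\pi)^{-1}\int H(it)e^{-ity}dt$ satisfies
$$\int h=0,\qquad|h(y)|\lesssim\frac{\gamma\ell}{1+\ell^2y^2}\,\mathbf 1_{|y|\le S},\qquad S:=4K/\ell .$$

**Step II: the signals.** Let $D(z):=(1+z/\rho)^{\lceil s\rceil+1}$, and let $g_*$ be the reflected gamma density with transform $1/D$. By dominated convergence we can fix $\rho>0$ with $\|1/D\|_s\le r/2$.

Let $g_1$ be the Cauchy density of scale $1/\ell'$, conditioned on $(-\infty,S+1]$. Put
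$$\nu:=(1-1/B)\,\delta_{S+1}+g_1/B .$$
For $y\le S$ we have
$$(g_**\nu)(y)\ge\frac1B\int_{-1}^0g_*(x)g_1(y-x)\,dx\gtrsim\frac{\ell'}{1+\ell'^2y^2}.$$
For small $\gamma_0$, the functions $g_\pm:=g_**\nu\pm h$ are therefore probability densities describing signals in $\mathcal F$. Their values of $\lambda$ differ by $2\Delta$.

The function $h_1:=D(-\partial_y)h$ is supported in $[-S,S]$ and has transform $DH$. Hence $g_\pm=g_**(\nu\pm h_1)$.

**Step III: the errors.** The function $\mathbb P^{-\xi}*h_1$ is supported in $[-S-\Theta L/\ell,\,S]$. By Fourier inversion and Lemma 4.5, its modulus is at most $\pi_0n^{-3+o(1)}$. On this interval $g_1\ge n^{-o(1)}$. Thus, as measures,
$$|\mathbb P^{-\xi}*h_1|\le n^{-2}\pi_0\,g_1/B\le n^{-2}\,\mathbb P^{-\xi}*\nu .$$
It follows that
$$w_\pm:=w_0*\delta_{-S-1}*\mathbb P^{-\xi}*(\nu\pm h_1)$$
are probability densities on $(-\infty,0]$ at $L^1$-distance at most $2n^{-2}$. The corresponding errors have mean at least $(1-n^{-2})(1-1/B)^2e^{-C_0/\Theta}\ge\mu$. Commutativity of convolution gives $g_+*w_-=g_-*w_+$.

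Lemma 4.4 applies, and the proof of Theorem 2.5 is complete. Its last assertion is, for every $c$, the case $M=N$ of that lemma. ∎

## 5 Consequences

For $\beta>1$, a least favourable distribution cannot have a transform of monotone modulus.

**Corollary 5.1 (Monotone Transforms).** *Consider the distributions in $\mathcal C(\mu)$ for which $|\mathrm M_\varepsilon(it)|$ is non-increasing in $|t|$. Uniformly over these and over $\mathcal F$, the risk of $\widehat\lambda$ is $O((\ln n)^{1-2\beta})$.*

*Proof.* Monotonicity and Lemma 2.1 give $|\mathrm M_\varepsilon(it)|\ge\mu^{2(1+|t|)}$. This exceeds $2n^{-1/4}$ on an interval $[-2\delta L,2\delta L]$, with $\delta=\delta(\mu)\in(0,1)$. By Chebyshev's inequality, each point of that interval lies in $\widehat{\mathcal E}$ with probability at most $n^{-1/2}$. Hence
$$\mathbb E\big|[-\delta L,\delta L]\setminus\widehat{\mathcal T}\big|\lesssim L^2n^{-1/2}.$$
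For $c\ne1$ this uses Markov's inequality and (6), which holds for every sample. Now apply (4) and Proposition 3.1. ∎

The distributions of Section 4 depend on $n$, but a single distribution can be almost as bad.

**Corollary 5.2 (A Fixed Censoring Distribution).** *Let $\delta_N\downarrow0$. There is one distribution in $\mathcal C(\mu)$ for which, even when it is known, the minimax risk over $\mathcal F$ is at least $\delta_N\psi_N$ for infinitely many $N$.*

*Proof.* Apply the last assertion of Theorem 2.5 with $\mu_k:=\mu^{2^{-k}}$, $k\ge1$. This yields $N_1<N_2<\dots$ and independent censoring factors $\varepsilon^{(k)}$ of mean at least $\mu_k$, such that $\varepsilon^{(k)}$ forces risk at least $\delta_{N_k}\psi_{N_k}$ at sample size $N_k$.

The product $\varepsilon:=\prod_k\varepsilon^{(k)}$ has mean at least $\mu$. It is almost surely positive, because $\sum_k\mathbb E(1-\varepsilon^{(k)})<\infty$. Data censored by $\varepsilon$ can be simulated from data censored by $\varepsilon^{(k)}$, so the minimax risk for $\varepsilon$ is at least as large. ∎

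Lastly, consider the estimator of Johannes and Siebel (2026),
$$\widehat\lambda_k:=\int_{-k}^k\Lambda(-t)\,\frac{\widehat{\mathrm M}_Y(a+it)}{\widehat{\mathrm M}_\varepsilon(a+it)}\,\mathbf 1\{|\widehat{\mathrm M}_\varepsilon(a+it)|^2\ge1/M\}\,dt .$$

**Proposition 5.3 (Suboptimality of the Spectral Cut-off).** *Let $c>1$ and $M\le N$. For every deterministic $k$, the maximal risk of $\widehat\lambda_k$ over $\mathcal F\times\mathcal C(\mu)$ is $\gtrsim(\ln n)^{-\beta}$. For $\beta>1$ this exceeds the minimax rate by the factor $(\ln\ln n)^{\beta-1}$.*

*Proof.* Apply Proposition 4.3 with $\ell:=2\vee a$, $j=1$ and $z_1=it_0$. The error $w_0*\mathbb P^{-\xi}$ belongs to $\mathcal C(\mu)$ and satisfies $|\mathrm M_\varepsilon(a+it)|\le M^{-3}$ for $||t|-t_0|\le2$.

Use (8) with $G(z):=\exp((z-a-it_0)^2)$. On $|\operatorname{Re}z|\le B$ we have $|G(z)|\lesssim e^{-(\operatorname{Im}z-t_0)^2}$, so Step II of Section 4.3 again gives signals $g_\pm$ in $\mathcal F$. Dominated convergence yields
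$$\Delta\sim2\sqrt\pi\,x_o^a|\kappa|\gamma t_0^p\asymp L^{-\beta/2}.$$

Since the two samples are independent, $\mathbb E\widehat\lambda_k=\int_{-k}^k\Lambda(-t)\mathrm M_X(a+it)\,\Xi(t)\,dt$, where
$$\Xi(t):=\mathbb E\Big[\frac{\mathrm M_\varepsilon}{\widehat{\mathrm M}_\varepsilon}\,\mathbf 1\{|\widehat{\mathrm M}_\varepsilon|^2\ge1/M\}\Big](a+it).$$
We have $|\Xi|\le\sqrt M|\mathrm M_\varepsilon|$, and also $|\Xi|\le1+\sqrt M\,\mathbb E|\widehat{\mathrm M}_\varepsilon-\mathrm M_\varepsilon|\le2$. Half the difference of the means of $\widehat\lambda_k$ under $g_\pm$ is therefore at most
$$x_o^a\int|\Lambda(t)H(a+it)\,\Xi(t)|\,dt\le\Big(\frac2{\sqrt\pi}\int_{|x|>2}e^{-x^2}dx+o(1)\Big)\Delta\le\frac\Delta2 .$$
The two targets differ by $2\Delta$, so one of the two biases has modulus at least $\Delta/2$. ∎

**Remark 5.4 (Scope).** Theorem 2.5 identifies the rate but not the exact constant. The estimator (2) is designed for the worst case. When the error is ordinary smooth, the estimator of Johannes and Siebel (2026) has polynomial rates and is preferable.

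## A Proofs of Section 4

*Proof of Lemma 4.1.* Consider the $d+3$ nodes
$$\mathcal N:=\{k^2:0\le k\le d\}\cup\{2,3\}.$$
This is the set of Špalek (2008) with the node $3$ added. The divided difference weights $\alpha_x:=\prod_{y\in\mathcal N\setminus\{x\}}(x-y)^{-1}$ satisfy $\sum_x\alpha_xx^l=0$ for $0\le l\le d+1$. In increasing order, the nodes alternate in parity and the weights alternate in sign. Hence $(-1)^x|\alpha_x|=(-1)^d\alpha_x$.

We have $|\alpha_0|^{-1}=6(d!)^2$. For $1\le k\le d$,
$$\prod_{0\le l\le d,\ l\ne k}|k^2-l^2|=\frac{(d-k)!\,(d+k)!}2,$$
and therefore
$$\Big|\frac{\alpha_{k^2}}{\alpha_0}\Big|=\frac{12}{|k^2-2|\,|k^2-3|}\prod_{l=1}^k\Big(1-\frac k{d+l}\Big)\le\frac C{k^4}\,e^{-k^2/(2d)}.$$
For $x\in\{2,3\}$, the ratio $|\alpha_x/\alpha_0|=6\big/\big(x\prod_{k=1}^d|1-x/k^2|\big)$ is bounded in $d$. Thus, with a universal constant,
$$\sum_{x\in\mathcal N}(1+x)\,|\alpha_x|\,e^{x/(2d)}\le C|\alpha_0|.\tag{9}$$

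Let $\theta:=\pi\sigma_*/t_*\in[0,1/(4d)]$. Define $J$ on $\mathcal N$ by $\mathbb P(J=x)\propto|\alpha_x|e^{\theta x}$, and put $\xi:=\pi J/t_*$. The normalising constant lies between $|\alpha_0|$ and $C|\alpha_0|$, so (9) gives the three stated bounds. Finally, for $l\le d+1$, the quantity $\mathbb E[\xi^le^{-(\sigma_*+it_*)\xi}]$ is a multiple of $\sum_x(-1)^x|\alpha_x|x^l=0$. ∎

*Proof of Lemma 4.5.* By conjugate symmetry it suffices to consider $H_+$. Split the line at $|\zeta|=2$.

*The outer part.* Here we use $|z|\le t_0(1+|\zeta|)$. The quantities $t_0,\ell,K$ and their reciprocals are $n^{o(1)}$. Hence the integral of $|G|$ or $|G|^2$ against any fixed power of $1+|z|$ is at most $4^{-K}n^{o(1)}$. This is negligible in all the claims, even after multiplication by the bound $2^K\pi_0n^{-3}$ for $|V|$.

*The inner part.* It has length at most $4\ell$, and on it $|z-it_0|\le t_0/(8\Theta)$ and $|H_+|\le4\gamma$. In part 1 we also have $|V|\le\pi_0n^{-3}$ there. This proves part 1, and it gives $\|H\|_s\lesssim\gamma t_0^s\ell^{1/2}=\gamma_0$.

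*The separation.* Since $t_0\to\infty$, Assumption 2.2 and (7) show that on the inner part
$$\Lambda(-t)\,x_o^{it}\,\frac{\bar\kappa}{|\kappa|}\,\frac{a+it}{it_0}=|\kappa|\,t_0^p\,(1+\delta(t)),\qquad|\delta(t)|\le\tfrac1{20}.$$
The integral of $|G|$ over the inner part is at most $8\ell$. Therefore
$$\Delta=2x_o^a\operatorname{Re}\int\Lambda(-t)\,x_o^{it}H_+(a+it)\,dt\ge2x_o^a|\kappa|\,\gamma t_0^p\,\ell\,\Big(1-\frac8{20}-o(1)\Big).$$
So $\Delta^2\gtrsim\gamma_0^2\,\ell\,t_0^{-2\beta}\asymp\gamma_0^2L^{-\beta}\ell^{1-\beta}$. ∎
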